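# A Locality Law for Output Feedback System Level Synthesis on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** System level synthesis scales to large networks by confining each disturbance to a bounded region of space and time. We determine, to leading order, the smallest feasible radius and the shortest feasible horizon for output feedback on periodic $d$-dimensional lattices. Each subsystem has $n$ states, $m$ inputs and $p$ outputs. The coefficients are generic, and $\mu=\min(m,p)$ exceeds a constant that depends only on the lattice. Up to an error $O(1+n/\mu^{3/2})$, the smallest radii for state feedback and for estimation are $r_u=dn/m$ and $r_y=dn/p$, and the smallest radius for output feedback is the larger root of
$$(r-r_u)(r-r_y)=r_ur_y/d .$$
Messages that travel at the speed of the plant suffice for this radius. At that speed, the shortest horizon obeys the same law with $d+1$ in place of $d$. The known separation construction guarantees the sum of the control and estimation requirements. This sum is therefore asymptotically optimal for the radius on a chain, but not for the radius when $d\ge2$, and not for the horizon in any dimension.

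*Preliminaries & Notation.* Boldface letters are transfer matrices, and $R[t]$ is the coefficient of $z^{-t}$ in $\mathbf R$. A property is *generic* if it holds outside a proper algebraic subset of the parameter space. The proofs use complex parameters. This is harmless: a proper algebraic subset meets the real parameters in a null set, and a real linear system with a complex solution has a real one.

For an integer $D\ge1$ and $s,s'\ge0$, put
$$f_D(s,s')=\tfrac12\Big(s+s'+\sqrt{(s-s')^2+4ss'/D}\Big).$$
This is the largest eigenvalue of $s\Pi+s'\Pi'$ when $\Pi,\Pi'$ are rank one orthogonal projectors on $\mathbb R^D$ with $\operatorname{tr}\Pi\Pi'=1/D$. Hence $f_D$ is symmetric, nondecreasing and 1-Lipschitz in each argument, and
$$s/D+s'\le f_D(s,s')\le s+s'. \tag{1}$$

## I. Introduction

Wang, Matni and Doyle [1] showed that the achievable closed loop responses of a linear plant form an affine space, and that a sparse response can be realized by a sparse controller. Requiring the response to vanish beyond a radius $r$ and after a horizon $T$ then gives a convex problem with a local implementation.

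However, this problem can be infeasible, and [1] leaves two related questions open. The first is how the feasible $r$ and $T$ depend on actuation, sensing and communication. The second is what becomes of the separation principle under locality. A construction in [1] combines a state feedback response with an estimator, and its radius is at most about the sum of their radii. It does not say whether a joint design can do better.

For a given plant, feasibility can be tested by linear algebra [2], [4], and a feasible constraint is the starting point of the synthesis methods in [3], [5]. Decay estimates give sufficient radii for approximating the LQR controller, in state feedback [6], [7]. Generic controllability is classical, both for structured systems [8] and over polynomial rings [9]. We know of no earlier result that identifies the smallest radius for output feedback.

We answer both questions for generic plants on lattices, provided each subsystem has enough inputs and outputs. The control and estimation requirements combine like two rank one quadratic forms, at an angle fixed by the dimension.

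### A. Contributions

Under the assumptions and within the error stated in the abstract, we

- determine the smallest output feedback radius, with a lower bound that allows instantaneous communication and infinite impulse responses;
- attain this radius with a finite impulse response (FIR) whose horizon is independent of the network size, using messages that travel one hop per step;
- determine the shortest horizon at this communication speed;
- show that, with $m=p$, the joint requirement is asymptotically $(1+d^{-1/2})/2$ times the additive one for the radius, and $(1+(d+1)^{-1/2})/2$ times for the horizon.

The main ingredient is a vanishing theorem for the tensor product of two vector bundles on projective space, each the kernel of a matrix of linear forms. Following an idea of Eisenbud and Schreyer [10], we obtain such bundles by pushing forward line bundles from a product of curves. We use elliptic curves, so that one bundle can be rotated relative to the other. On the projective plane, tensor products of general stable bundles were studied by other methods in [11]. A second ingredient is needed because the control and estimation equations share the same plant.

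### B. Paper Structure

Section II gives the model. Section III states the law and reduces it to a two-sided matrix equation. Section IV treats this equation when its two coefficients are independent. Section V proves the law, and Section VI concludes. The vanishing theorem is proved in the Appendix.

## II. Preliminaries

### A. System Model

Let $d\ge1$, and let $\Sigma=-\Sigma$ be a finite generating set of $\mathbb Z^d$ that contains $0$. Write $|v|$ for the least number of elements of $\Sigma$ that sum to $v$. The nodes form the torus $(\mathbb Z/\Lambda\mathbb Z)^d$, with the induced hop distance $\operatorname{dist}$. Chains and square, triangular and cubic grids are examples. The dynamics are
$$x_i[t+1]=\sum_{\operatorname{dist}(i,j)\le1}A_{ij}x_j[t]+B_iu_i[t]+\delta_{x,i}[t],\qquad y_i[t]=C_ix_i[t]+\delta_{y,i}[t],$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $y_i\in\mathbb R^p$ and $m,p\le n$. Put $B=\operatorname{diag}(B_i)$ and $C=\operatorname{diag}(C_i)$.

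In the *heterogeneous family*, all entries of all these blocks are free parameters. In the *spatially invariant family*, $A_{ij}$ depends only on $i-j$, and $B_i,C_i$ do not depend on $i$. In both families $B$ and $C$ generically have full rank, which we assume.

### B. System Responses and Constraints

A *response* is a solution of
$$\begin{bmatrix}zI-A&-B\end{bmatrix}\begin{bmatrix}\mathbf R&\mathbf N\\ \mathbf M&\mathbf L\end{bmatrix}=\begin{bmatrix}I&0\end{bmatrix},\qquad \begin{bmatrix}\mathbf R&\mathbf N\\ \mathbf M&\mathbf L\end{bmatrix}\begin{bmatrix}zI-A\\-C\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}\tag{2}$$
with $\mathbf R,\mathbf M,\mathbf N\in z^{-1}\mathcal{RH}_\infty$ and $\mathbf L\in\mathcal{RH}_\infty$. By [1, Theorem 2], these are exactly the closed loop maps produced by internally stabilizing controllers. We say that a response

- has *radius* $r$ if $\mathbf R_{ij}=0$ for $\operatorname{dist}(i,j)>r$;
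- has *horizon* $T$ if $R[t]=0$ for $t>T$;
- obeys the *delay constraint* if $R[t]_{ij}=0$ for $\operatorname{dist}(i,j)>t-1$.

It suffices to constrain $\mathbf R$. With block diagonal one-sided inverses $B^+$ and $C^+$, equation (2) gives
$$\mathbf M=B^+\big((zI-A)\mathbf R-I\big),\quad \mathbf N=\big(\mathbf R(zI-A)-I\big)C^+,\quad \mathbf L=\mathbf M(zI-A)C^+. \tag{3}$$
All four maps thus vanish beyond distance $r+2$ and after time $T$. Under the delay constraint, the realization in [1] uses signals from adjacent nodes immediately, and allows one step of delay for each further hop.

### C. Separation Gives an Additive Bound

State feedback is the case $p=n$, and estimation is the case $m=n$. If $\mathbf R_1$ and $\mathbf R_2$ solve these two problems, then
$$\mathbf R=\mathbf R_1+\mathbf R_2-\mathbf R_1(zI-A)\mathbf R_2 \tag{4}$$
defines an output feedback response [1, Section IV-E]. From radii $r_1,r_2$ and horizons $T_1,T_2$, this construction guarantees radius $r_1+r_2+1$ and horizon $T_1+T_2$.

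## III. The Locality Law

### A. Statement

**Theorem 1.** For every $\Sigma$ there is a constant $c$ with the following property. Suppose that $\mu=\min(m,p)\ge c$ and $\Lambda\ge cn/\mu$, and put
$$r^\star=d\,f_d\Big(\frac nm,\frac np\Big),\qquad T^\star=(d+1)\,f_{d+1}\Big(\frac nm,\frac np\Big),\qquad \varepsilon=c\Big(1+\frac n{\mu^{3/2}}\Big).$$
For a generic plant in either family, the following hold.

(a) No response has radius at most $r^\star-\varepsilon$. Some response has radius at most $r^\star+\varepsilon$, obeys the delay constraint, and has horizon at most $cn^2(n/\mu)^{d+1}$.

(b) Among responses that obey the delay constraint, none has horizon at most $T^\star-\varepsilon$, and some has horizon at most $T^\star+\varepsilon$.

Both $r^\star$ and $T^\star$ have order $n/\mu$, so the relative error is $O(\mu/n+\mu^{-1/2})$. For fixed ratios $m/n$, $p/n$ and large $n$, the absolute error is bounded by a constant of the lattice.

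**Corollary 1.** Let $r_u,r_y,r_o$ be the smallest radii for state feedback, estimation and output feedback. Let $T_u,T_y,T_o$ be the corresponding shortest horizons under the delay constraint. Under the hypotheses of Theorem 1, generic plants satisfy
$$r_u=\frac{dn}m,\qquad r_y=\frac{dn}p,\qquad r_o=f_d(r_u,r_y),$$
$$T_u=\frac{(d+1)n}m,\qquad T_y=\frac{(d+1)n}p,\qquad T_o=f_{d+1}(T_u,T_y),$$
each up to an error $O(\varepsilon)$.

*Proof.* Apply Theorem 1 also with $p=n$ and with $m=n$. Then use (1) and the Lipschitz property of $f_D$. ∎

Since $f_1(s,s')=s+s'$, construction (4) has asymptotically optimal radius on a chain. Now let $m=p$, with $m$ and $n/m$ tending to infinity. Then $r_o/(r_u+r_y)$ tends to about $0.85$ for $d=2$ and $0.79$ for $d=3$. In the latter case, the affected region has about half as many nodes as the additive bound allows.

*Remark 1.* A count suggests the formula. Let $b_r$ be the number of nodes in a ball of radius $r$. At a fixed frequency and per node, the number of unknowns in $\mathbf R$, minus equations, plus evident redundancies, is
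$$n^2b_r-n(2n-m-p)\,b_{r+1}+(n-m)(n-p)\,b_{r+2}.$$
For $b_r\propto r^d$, the leading part is proportional to $mp\,r^2-dn(m+p)\,r+d(d-1)n^2$, whose larger root is $r^\star$. Omitting the last term gives the additive value. This count is not a proof, since the same coefficients recur in many equations.

### B. Reduction to a Two-Sided Equation

Put $\lambda=1/z$, $q=n-m$ and $q'=n-p$. Choose invertible block diagonal matrices $G_1,G_2$ such that the blocks of $G_1B$ are $[0\ \ I_m]^\top$ and those of $CG_2$ are $[0\ \ I_p]$. Let $U$ and $W$ be block diagonal with blocks $[I_q\ \ 0]$ and $[I_{q'}\ \ 0]^\top$. Define
$$J=G_1G_2,\qquad \hat A=G_1AG_2,\qquad H=J-\lambda\hat A,\qquad F=UH,\qquad E=HW.$$
Thus $F$ consists of the *unactuated rows* of $H$, and $E$ of its *unmeasured columns*.

The maps from $(A,G_1,G_2)$ to $(J,\hat A)$ and to $(A,B,C)$ are both dominant, in either family. It therefore suffices to prove Theorem 1 for generic $(J,\hat A)$.

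Let $\mathcal W(r,T)$ be the space of block matrices whose $(i,j)$ block vanishes for $\operatorname{dist}(i,j)>r$, and otherwise is a polynomial involving only the powers $\lambda^\tau$ with $\max(\operatorname{dist}(i,j),1)\le\tau\le T$. With superscripts for block sizes, consider the complex
$$\mathcal W(r,T)^{n\times n}\to\mathcal W(r{+}1,T{+}1)^{q\times n}\oplus\mathcal W(r{+}1,T{+}1)^{n\times q'}\to\mathcal W(r{+}2,T{+}2)^{q\times q'}\to0 \tag{5}$$
with maps
$$R\mapsto(FR,\,RE),\qquad (X,Y)\mapsto XE-FY. \tag{6}$$

We call a complex of this shape *exact* if the second map is onto and its kernel is the image of the first. We call it *injective* if the first map is injective. Both properties are lower bounds on ranks, so both are Zariski open. One example therefore proves either property generically.

**Lemma 1.** Let $R=zG_2^{-1}\mathbf RG_1^{-1}$.

(a) Every response satisfies $FR=U$ and $RE=W$.

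(b) If (5) is exact, some response has radius $r$ and horizon $T+1$ and obeys the delay constraint.

*Proof.* The two equations say that the columns of $(zI-A)\mathbf R-I$ lie in the range of $B$, and that the rows of $\mathbf R(zI-A)-I$ lie in the row space of $C$. This proves (a).

For (b), the pair $\big(U(I-HJ^{-1}),\,(I-J^{-1}H)W\big)$ lies in the middle term of (5) and is annihilated by the second map. If $R^\circ$ is a preimage, then $R=J^{-1}+R^\circ$ solves both equations. The corresponding $\mathbf R$ has the required support, and $R[1]=I$. Hence (3) defines FIR maps, with $\mathbf M,\mathbf N$ strictly proper and $\mathbf L$ proper. Finally,
$$(zI-A)\mathbf R(zI-A)-(zI-A)=B\mathbf M(zI-A)=(zI-A)\mathbf NC.$$
This matrix therefore equals $B\mathbf LC$, which gives the remaining equations in (2). ∎

### C. Spatially Invariant Plants

All our examples will be spatially invariant, so they serve for both families. As in [12], we use a Fourier decomposition. The hypothesis on $\Lambda$ ensures that every ball used below embeds in the torus.

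Write $H_{j+e,j}=H_e$ and $H(\sigma)=\sum_{e\in\Sigma}H_e\sigma^e$. Every banded block matrix is a unique sum of matrices of the form $R_{j+v,j}=\zeta^jR_v$, one for each character $\zeta$ of the torus. Represent such a summand by $R(\sigma)=\sum_vR_v\sigma^v$. Then $HR$ and $RH$ are represented by $H(\sigma)R(\sigma)$ and $R(\sigma)H(\zeta\sigma)$. So (5) splits into finitely many complexes of Laurent polynomials, with $E$ replaced by $E^\zeta(\sigma)=E(\zeta\sigma)$. It suffices to prove a generic statement for each $\zeta$ separately.

Let $S$ be the ring generated by the monomials $x_e=\xi\sigma^e$, $e\in\Sigma$, graded by the power of $\xi$. It is a domain of Krull dimension $d+1$. Its degree $\ell$ part $S_\ell$ is identified with the span of the $\sigma^v$ with $|v|\le\ell$. Twisting by $\zeta$ replaces $x_e$ by $\zeta^ex_e$.

## IV. Two-Sided Equations over Graded Modules

We use standard facts on graded modules from [13]. A *pencil* is a matrix of linear forms in a polynomial ring over $\mathbb C$. Let $\mathcal M$ be a finitely generated graded module over this ring, of Krull dimension at most $D+1$. In this section $c$ denotes constants that depend only on $D$ and $\mathcal M$ and may change from line to line.

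For a $q\times n$ pencil $F$ and an $n'\times q'$ pencil $E$, the maps (6) define
$$\mathcal M_\ell^{n\times n'}\to\mathcal M_{\ell+1}^{q\times n'}\oplus\mathcal M_{\ell+1}^{n\times q'}\to\mathcal M_{\ell+2}^{q\times q'}\to0. \tag{7}$$
We say that $(F,E)$ is exact, or injective, *in degree $\ell$* if (7) is. We say that $F$ is *onto in degree $\ell$* if $F\mathcal M_\ell^n=\mathcal M_{\ell+1}^q$, and similarly for $E$ acting on rows. Empty pencils, with $q=0$ or $q'=0$, are allowed.

Constant changes of basis do not affect these properties. Long exact sequences give three further rules.

- **(R1)** If $F$ is block triangular and each diagonal block forms an exact pair with $E$, then $(F,E)$ is exact.
- **(R2)** If $(F,E)$ is exact on a module and on a submodule, it is exact on the quotient.
- **(R3)** Suppose that $E$ is onto in degrees $\ell$ and $\ell+1$, and let $\mathcal N\subset\mathcal M^{1\times n'}$ be its kernel. Then $(F,E)$ is exact in degree $\ell$ if and only if $F\mathcal N_\ell^n=\mathcal N_{\ell+1}^q$.

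The same rules hold with the roles of $F$ and $E$ exchanged.

### A. Independent Coefficients

The next lemma is proved in the Appendix.

**Lemma 2.** Let $\mathcal P$ be the polynomial ring in $D+1$ variables. There is an integer $\kappa=\kappa(D)\ge1$, and for each integer $s\ge D$ there are pencils $F_s$ of size $\kappa(s-D)\times\kappa s$ and $E_s$ of size $\kappa s\times\kappa(s-D)$, such that on $\mathcal P$:

(a) $F_s$ and $E_s$ are onto in all degrees $\ell\ge s$;

(b) $(F_s,E_{s'})$ is exact in all degrees $\ell\ge f_D(s,s')+c$;

(c) $(F_s,E_{s'})$ is injective in all degrees $\ell<f_D(s,s')-2D-2$.

We now extend it to all sizes and modules. Put $\gamma=2\kappa D$.

**Lemma 3.** Let $m=n-q$ and $p=n'-q'$. Fix $\ell$, and let $F,E$ be independent generic pencils.

(a) Suppose that $m,p>\gamma$, and put $s=Dn/(m-\gamma)$ and $s'=Dn'/(p-\gamma)$. In degree $\ell$ on $\mathcal M$, the pencil $F$ is onto if $\ell\ge s+c$, the pencil $E$ is onto if $\ell\ge s'+c$, and $(F,E)$ is exact if $\ell\ge f_D(s,s')+c$.

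(b) Suppose that $\mathcal M$ is a quotient ring that is a domain of dimension $D+1$. Then $(F,E)$ is injective if
$$\ell\le f_D\Big(\frac{Dn}{m+\gamma},\frac{Dn'}{p+\gamma}\Big)-c .$$

*Proof.* We first give examples on $\mathcal P$.

For (a), let $j=\lfloor m/(\kappa D)\rfloor-1\ge1$. Choose integers $s_1,\dots,s_j\ge D$, differing by at most one, with the smallest sum for which $\bigoplus F_{s_i}$ has at least $q$ rows. This pencil has fewer than $q+\kappa$ rows, and hence at most $n$ columns. It follows that $s_i\le n/(j\kappa)+1\le s+1$. Form a direct sum of pencils $E_{s'_i}$ in the same way. By Lemma 2, this pair has the properties in (a) in all the stated degrees.

Now delete rows of $F$ and append zero columns to reach size $q\times n$. By (R3), these properties persist. Then adjust $E$ similarly.

For (b), let $j=\lceil m/(\kappa D)\rceil+1$. Choose $s_i\ge D$, differing by at most one, with the smallest sum that gives at least $n$ columns. Either all $s_i=D$ and there are no rows, or there are fewer than $n+\kappa$ columns. In both cases there are at most $q$ rows, and $s_i\ge Dn/(m+\gamma)-1$. Deleting columns and appending zero rows preserves injectivity. Treat $E$ similarly and apply Lemma 2(c).

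We now pass to $\mathcal M$. By Noether normalization, we can map the variables of $\mathcal P$ to linear forms so that $\mathcal M$ is finitely generated over $\mathcal P$. It then has a finite graded free resolution over $\mathcal P$, with shifts bounded by $c$. Surjectivity passes to quotients, and exactness passes along the resolution by (R2). This proves (a).

In case (b), $\mathcal M$ is torsion free over $\mathcal P$. It therefore embeds in a graded free module with shifts bounded by $c$, and injectivity passes to submodules. ∎

### B. Arbitrary Coefficients

Without independence there is still an additive bound, which is the algebraic counterpart of (4).

**Lemma 4.** Let $\mathcal S$ be the polynomial ring modulo the annihilator of $\mathcal M$. Suppose that $F$ is onto on $\mathcal S$ in degree $\ell_1\ge0$, and that $E$ is onto on $\mathcal M$ in degree $\ell_2\ge c$. Then $(F,E)$ is exact on $\mathcal M$ in all degrees $\ell\ge\ell_1+\ell_2+c$.

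*Proof.* Both surjectivity statements persist in higher degrees, since $\mathcal M$ is generated in degrees at most $c$. Let $\mathcal N,\mathcal I,\mathcal C$ be the kernel, image and cokernel of $E:\mathcal M^{1\times n'}\to\mathcal M(1)^{1\times q'}$.

The module $\mathcal C$ vanishes in degrees at least $\ell_2$. By the Koszul complex, $\operatorname{Tor}_2(\mathcal C,\mathbb C)$ vanishes in degrees at least $\ell_2+2$. The two long exact sequences then show that $\operatorname{Tor}_1(\mathcal I,\mathbb C)$ and $\operatorname{Tor}_0(\mathcal N,\mathbb C)$ vanish above degree $\ell_2+c$. Thus $\mathcal N$ is generated in degrees at most $\ell_2+c$.

Every element of $\mathcal N_{\ell+1}^q$ is therefore a sum of generators multiplied by vectors in $\mathcal S^q$ of degree at least $\ell_1+1$. These vectors lie in the image of $F$. Now apply (R3). ∎

## V. Proof of the Locality Law

From here on, constants depend only on $\Sigma$. Let $D\in\{d,d+1\}$ and
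$$\ell^\star=f_D(Dn/m,\,Dn/p),\qquad k=\lfloor\sqrt\mu\rfloor .$$
For an $n\times n$ pencil $H$ of *type* $(m',p')$, let $F$ be its first $n-m'$ rows and $E$ its first $n-p'$ columns.

A controller may ignore inputs and outputs. It therefore suffices to prove generic infeasibility for one type with $m'\ge m$ and $p'\ge p$, and generic feasibility for one type with $m'\le m$ and $p'\le p$.

The pencils $F$ and $E$ now overlap. We deal with this by taking $H$ block diagonal, with $k$ independent blocks. Lemma 3 applies to pairs of distinct blocks. A small change in the number of inputs then handles all $k$ diagonal pairs at once.

### A. Necessity

By transposition we may assume $m\le p$.

**Lemma 5.** Let $(\mathcal M,D)$ be $(S,d)$ or $(S[w],d+1)$, where $w$ is a new variable of degree one. Let $0\le\ell\le\ell^\star-\varepsilon$, and let $\chi\in\mathcal M_{\ell+1}$ be a monomial. There is a type with $m'\ge m$ and $p'\ge p$ such that, for each $\zeta$ and generic $H$, the equations
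$$FR=\omega\chi U,\qquad RE^\zeta=\omega\chi W,\qquad R\in\mathcal M_\ell^{n\times n},\ \ \omega\in\mathbb C,$$
force $R=0$ and $\omega=0$.

*Proof.* It suffices to give one example. Put
$$n_0=\lfloor(n-1)/k\rfloor,\qquad m_0=\lceil m/(k-1)\rceil,\qquad p_0=\min(\lceil p/k\rceil,n_0).$$
If $m_0>n_0$, then $n/p\le n/m\le2$, so $\ell^\star<\varepsilon$ and there is nothing to prove.

Otherwise take independent generic $n_0\times n_0$ pencils $H_1,\dots,H_k$ of type $(m_0,p_0)$, with unactuated rows $F_\alpha$ and unmeasured columns $E_\alpha$. We have
$$\frac{n_0}{m_0+\gamma}\ge\frac nm\big(1-O(\mu^{-1/2})\big),\qquad \frac{n_0}{p_0+\gamma}\ge\frac np\big(1-O(\mu^{-1/2})\big).$$
By Lemma 3(b), $(F_\alpha,E_\beta^\zeta)$ is injective in degree $\ell$ whenever $\alpha\ne\beta$.

Let $h=x_0+x_e$ for some $e\ne0$, and let
$$H=H_1\oplus\dots\oplus H_k\oplus hI .$$
The last block, which we label $*$, has size $n-kn_0\ge1$. As unactuated rows take the rows of every $F_\alpha$, the rows of $hI$, and the $m_0$ rows obtained by summing over $\alpha$ the last $m_0$ rows of block $\alpha$. As unmeasured columns take those of every $E_\alpha$ and of $hI$. After constant changes of basis, this pencil has type $((k-1)m_0,\,kp_0)$.

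The last block gives $hR_{**}=\omega\chi I$. A binomial does not divide a monomial in a Laurent polynomial ring, so $\omega=0$. The equations are now homogeneous, and we may read them in the original bases.

Since $\mathcal M$ is a domain, the last block row and block column of $R$ vanish. Injectivity gives $R_{\alpha\beta}=0$ for $\alpha\ne\beta$. The summed rows, together with $F_\beta R_{\beta\beta}=0$, then give $H_\beta R_{\beta\beta}=0$. As $\det H_\beta\ne0$ in $\mathcal M$, we get $R=0$.

The type is as required unless $kp_0<p$. In that case $p_0=n_0$, so each $E_\beta$ is empty and each $F_\alpha$ is injective on $\mathcal M_\ell^{n_0}$. We then declare every column measured. The equation for $FR$ alone gives $\omega=0$ and $R=0$. ∎

*Lower bound in Theorem 1(a).* Take $\mathcal M=S$, $\ell=r$ and $\chi=x_0^{r+1}$. Combining Lemma 5 over all $\zeta$ shows that, on constant matrices of radius $r$, the map
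$$(R,\omega)\mapsto(UHR-\omega U,\ RHW-\omega W)$$
is injective for generic $H$ of radius one, in either family. For generic $(J,\hat A)$, it is therefore injective at $H=zJ-\hat A$ for all but finitely many $z$. By Lemma 1(a), a response of radius $r$ would give a kernel element with $\omega=1$ at every $z$ other than its poles. This is a contradiction.

*Lower bound in Theorem 1(b).* Take $\mathcal M=S[w]$ and $\ell=T-1$. For $|v|\le\tau\le\ell$, identify $\lambda^\tau\sigma^v$ with $w^{\ell-\tau}\xi^\tau\sigma^v$. These are exactly the terms of $R$ allowed by the horizon and the delay constraint. The matrix $J-\lambda\hat A$ becomes the generic pencil
$$Jw-\sum_{e\in\Sigma}\hat A_ex_e . \tag{8}$$
Lemma 5 with $\chi=w^{\ell+1}$ and Lemma 1(a) exclude a response. ∎

### B. Sufficiency

We use three modules.

1. The ring $S$, with $D=d$.
2. The ideal of $S[w]$ generated by the $x_e$, with $D=d+1$.
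3. A *wavefront module* $S^0$, with $D=d$.

To define $S^0$, put $\theta(v)=\max(|v|,1)$. Let $S^0_\ell$ be the free $\mathbb C[\lambda]$-module with basis $\{\lambda^{\theta(v)}\sigma^v:|v|\le\ell\}$, reduced modulo $\lambda$. Let $x_0$ act as multiplication by $1$, and $x_e$ as multiplication by $\lambda\sigma^e$ for $e\ne0$. Following shortest paths shows that $S^0$ is generated in degrees at most one. Since $\dim S^0_\ell=O(\ell^d)$, its Krull dimension is at most $d+1$.

**Lemma 6.** Let $\mathcal M$ be one of these modules, and let $\ell\ge\ell^\star+\varepsilon-1$. There is a type with $m'\le m$ and $p'\le p$, depending only on $n,m,p,D$, with the following property. For each $\zeta$, the pencils $H$ for which $(F,E^\zeta)$ is not exact in degree $\ell$ form a closed set of codimension at least two.

*Proof. Step 1: the blocks.* Write $n=kn_0+n_1$ with $2\gamma+2\le n_1<2\gamma+2+k$. Put
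$$m_0=\Big\lfloor\frac{m-n_1}{k+D}\Big\rfloor,\qquad p_0=\Big\lfloor\frac{p-n_1}k\Big\rfloor,\qquad j=\min(Dm_0,\,n_0-m_0),$$
$$s=\frac{Dn_0}{m_0-\gamma},\qquad s'=\frac{Dn_0}{p_0-\gamma}.$$
Because $\mu$ is large, $\gamma<m_0,p_0\le n_0$ and $f_D(s,s')\le\ell^\star(1+O(\mu^{-1/2}))$. By the choice of the constant in $\varepsilon$, we may assume that $\ell-f_D(s,s')$ exceeds each fixed constant needed below.

Take independent generic $n_0\times n_0$ pencils $H_1,\dots,H_k$ of type $(m_0,p_0)$. Split $F_\alpha$ into its last $j$ rows $F''_\alpha$ and the remaining rows $F'_\alpha$. Let $F_0$ be a further generic pencil of size $1\times(2\gamma+1)$. Its parameter in Lemma 3(a) is at most $3D$.

By Lemma 3(a), every $F_\alpha$ and every $E_\beta^\zeta$ is onto in degree $\ell$, and $(F_\alpha,E^\zeta_\beta)$ is exact for $\alpha\ne\beta$. This includes $\alpha=0$.

The pair $(F'_\beta,E^\zeta_\beta)$ is also exact. This is immediate if $F'_\beta$ is empty. Otherwise its parameter in Lemma 3(a) is
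$$\frac{Dn_0}{(D+1)m_0-\gamma}\le\frac sD .$$
Apply the surjectivity statements of Lemma 3(a) to $F'_\beta$ on $\mathcal S$ and to $E_\beta^\zeta$ on $\mathcal M$. Lemma 4 then gives exactness in degrees at least $s/D+s'+O(1)$. By (1), this includes $\ell$.

*Step 2: shared inputs.* Let $H_0$ be the $n_1\times n_1$ pencil whose first row is $F_0$ followed by zeros, and whose other rows vanish. Let
$$H^*=H_1\oplus\dots\oplus H_k\oplus H_0 .$$
Regard all blocks of rows as rows of $H^*$. As unactuated rows take $F_0$, every $F'_\alpha$, and the differences $F''_\alpha-F''_1$ for $\alpha\ge2$. This amounts to giving the $k$ blocks $j$ additional inputs in common. As unmeasured columns take those of $E_1,\dots,E_k$. After constant changes of basis, $H^*$ has type
$$m'=km_0+j+n_1-1\le m,\qquad p'=kp_0+n_1\le p .$$

Up to a change of basis, $E^\zeta$ is the direct sum of the $E_\beta^\zeta$ and an empty pencil. Fix $\beta$. The unactuated rows are also spanned by $F_0$, the $F'_\alpha$, and the differences $F''_\alpha-F''_\beta$. In this basis $F$ is block triangular. Its diagonal blocks are $F'_\beta$, the $F_\alpha$ with $\alpha\ne\beta$ (including $F_0$), and an empty pencil.

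By (R1), $(F,E_\beta^\zeta)$ is exact and $F$ is onto. Hence $(F,E^\zeta)$ is exact.

*Step 3: codimension.* The set of non-exact pencils is closed. It is invariant under the connected group of basis changes within the four classes of actuated rows, unactuated rows, measured columns and unmeasured columns.

Suppose that it has a component $\{g=0\}$ of codimension one. This component is invariant, so the group multiplies $g$ by a product of powers of the four determinants. Thus $g$ is homogeneous in each row and each column, with one common degree in each class. Also $g(H^*)\ne0$.

The pencil $H^*$ has a zero actuated row and a zero measured column, so the degrees of these two classes are zero. Hence $g$ depends only on the block of unactuated rows and unmeasured columns. In $H^*$, the row $F_0$ vanishes on this block, so the degree of the unactuated rows is zero as well. Then $g$ is constant, a contradiction. ∎

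*Upper bound in Theorem 1(b).* Take $r=T=\ell=\lceil T^\star+\varepsilon-1\rceil$ in (5). Under the identification leading to (8), each Fourier component of (5) is (7) for the second module. By Lemma 6, the complex (5) is generically exact. Lemma 1(b) gives horizon $\ell+1$, and enlarging the constant in $\varepsilon$ absorbs the extra step.

*Upper bound in Theorem 1(a).* Let $r=\lceil r^\star+\varepsilon-1\rceil$ and fix $\zeta$. On the projective line with coordinate $\lambda$, the polynomials involving only $\lambda^{\theta(v)},\dots,\lambda^{T+i}$ are the sections of a line bundle of degree $T+i-\theta(v)$. So the $\zeta$-component of (5) consists of the global sections of a complex of vector bundles
$$\mathcal V^0(T)\to\mathcal V^1(T)\to\mathcal V^2(T)\to0 .$$
Here $\mathcal V^i$ is a sum of line bundles $\mathcal O(i-\theta(v))$ with $|v|\le r+i$. Their degrees lie in $[-r,1]$, and the total rank of the three bundles is $\nu=O(n^2r^d)$.

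The fibre at $\lambda=0$ is (7) on $S^0$, for the pencil $Jx_0-\sum_{e\ne0}\hat A_ex_e$. It is generically exact by Lemma 6.

Every other fibre, including $\lambda=\infty$, is isomorphic to (7) on $S$ for the pencil $zJx_0-\sum_e\hat A_ex_e$, where $z=1/\lambda\in\mathbb C$. The triples $(J,\hat A,z)$ at which this is not exact have codimension at least two. Their projection to $(J,\hat A)$ is therefore not dense. Thus, for generic $(J,\hat A)$, every fibre is exact.

We obtain exact sequences of vector bundles
$$0\to\mathcal Z^1\to\mathcal V^1\to\mathcal V^2\to0,\qquad 0\to\mathcal Z^0\to\mathcal V^0\to\mathcal Z^1\to0 .$$
Each $\mathcal Z^i$ has degree at least $-r\nu$. It splits into line bundles, and these have degree at most one because $\mathcal Z^i\subset\mathcal V^i$. Each summand therefore has degree at least $-(r+1)\nu$.

For $T=(r+1)\nu$ we get $H^1(\mathcal Z^i(T))=0$, so the complex of global sections is exact. This $T$ does not depend on $\zeta$ or $\Lambda$. Hence (5) is exact for a generic spatially invariant plant, and by openness for a generic heterogeneous plant. Since $r=O(n/\mu)$, Lemma 1(b) completes the proof of Theorem 1. ∎

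*Remark 2.* For a spatially invariant plant, averaging over translations makes the response spatially invariant. The same local FIR filters then work on every larger torus.

### C. Summary

The lower bound on the radius uses (2) at a single frequency. The upper bound holds with causality, a finite horizon and the delay constraint all imposed. Within the error $\varepsilon$, neither faster communication nor an infinite impulse response reduces the radius.

## VI. Conclusion

For generic plants on periodic lattices with sufficiently many inputs and outputs per node, we determined the smallest radius of an output feedback response, and its shortest horizon under one-hop-per-step communication. The control and estimation requirements add when the constrained region has one dimension. In higher dimensions they combine through $f_D$, and a joint design beats the additive bound.

The result has limits. The constant $c$ is not explicit, and subsystems with few inputs or outputs are not covered. Plants with special structure may behave differently from generic ones. We do not bound closed loop gains, and we do not describe the full tradeoff between radius and horizon.

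## Appendix: Proof of Lemma 2

We use the following standard results over $\mathbb C$.

- **Regularity** [14, Theorem 1.8.3]. A coherent sheaf $\mathcal G$ on $\mathbb P^D$ with $H^i(\mathcal G(-i))=0$ for all $i>0$ is globally generated and has no higher cohomology.
- **Fujita vanishing** [14, Theorem 1.4.35]. If $\mathcal O(1)$ is ample on a projective scheme $Z$, there is an integer $c$ such that $H^i(Z,\mathcal L(\ell))=0$ for all $i>0$, all $\ell\ge c$ and all nef line bundles $\mathcal L$. Nef means of nonnegative degree on every curve.

Let $X$ be an elliptic curve, and let $\Theta$ be the pullback of $\mathcal O(1)$ under $X\to X/\{\pm1\}=\mathbb P^1$. Let $\eta$ be a nontrivial line bundle of degree zero on $X$. A line bundle on $X$ has no $H^1$ if its degree is positive and no $H^0$ if its degree is negative, while $\eta$ has neither.

The map
$$\pi:X^D\to(\mathbb P^1)^D\to\operatorname{Sym}^D\mathbb P^1=\mathbb P^D$$
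is finite and flat, of degree $2^DD!$. Its fibres are the orbits of the signed permutation matrices, and $\pi^*\mathcal O(1)=\Theta\boxtimes\dots\boxtimes\Theta$.

*Step 1: classes as matrices.* For $v\in\mathbb Z^D$, define $\varphi_v:X^D\to X$ by $\varphi_v(y)=\sum v_iy_i$. By the theorem of the cube [15, §6], the numerical class of $\varphi_v^*\Theta$ is a quadratic form in $v$. So there is a linear map from real symmetric matrices to numerical classes that sends $vv^\top$ to this class. The class of $\pi^*\mathcal O(1)$ is $I$, and pullback by an integer matrix $Q$ sends the class $\Gamma$ to $Q^\top\Gamma Q$.

If $\Gamma\succeq0$, its class is nef, since $\Gamma$ is a limit of nonnegative combinations of the $vv^\top$. If $\Gamma\not\succeq0$, choose $v\in\mathbb Z^D$ with $v^\top\Gamma v<0$. A line bundle of class $\Gamma$ has degree $2v^\top\Gamma v<0$ along every curve $t\mapsto y+vt$. These curves cover $X^D$, so the bundle has no nonzero section.

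*Step 2: the pencils.* Let $Q$ be a $D\times D$ integer matrix with nonzero orthogonal columns. Let $\Pi_1,\dots,\Pi_D$ be the projectors onto these columns, and put $\pi_Q=\pi\circ Q$.

The class $Q^\top Q$ of $\pi_Q^*\mathcal O(1)$ is diagonal, and numerically trivial line bundles on $X^D$ are exterior products. Hence $\pi_Q^*\mathcal O(1)=\Theta_1\boxtimes\dots\boxtimes\Theta_D$, with each $\Theta_i$ of positive degree. Define
$$\mathcal L_{Q,s}=(\Theta_1^{D+1-s}\otimes\eta)\boxtimes(\Theta_2^{2}\otimes\eta)\boxtimes\dots\boxtimes(\Theta_D^{D}\otimes\eta),\qquad \mathcal G=\mathcal G_{Q,s}=\pi_{Q*}\mathcal L_{Q,s}.$$
The class of $\mathcal L_{Q,s}$ is
$$Q^\top(\Delta_Q-s\Pi_1)Q,\qquad \Delta_Q=(D+1)\Pi_1+\sum_{i\ge2}i\,\Pi_i,\qquad 0\preceq\Delta_Q\preceq(D+1)I. \tag{9}$$

The sheaf $\mathcal G$ is a vector bundle of rank $\deg\pi_Q$. The Künneth formula gives the following.

- $\mathcal G(\ell)$ has no cohomology for $-D\le\ell\le-2$ and for $\ell=s-D-1$.
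- $H^0(\mathcal G(-1))=0$.
- $H^1(\mathcal G(\ell))=0$ for $\ell\ge s$.

By Serre duality, $\mathcal G^\vee(-i)$ has no cohomology for $1\le i\le D-1$, and $H^D(\mathcal G^\vee(-D))=0$. By regularity, $\mathcal G^\vee$ is globally generated and has no higher cohomology.

Write the kernel of $H^0(\mathcal G^\vee)\otimes\mathcal O\to\mathcal G^\vee$ as $\mathcal K(-1)$. The long exact sequence shows that $\mathcal K(-1),\dots,\mathcal K(-D)$ have no cohomology. So $\mathcal K$ is globally generated with no higher cohomology, and its Hilbert polynomial is $\operatorname{rank}(\mathcal K)\binom{\ell+D}D$. Thus $\dim H^0(\mathcal K)=\operatorname{rank}\mathcal K$, and $\mathcal K$ is trivial. Dualizing gives
$$0\to\mathcal G\to\mathcal O^{a}\to\mathcal O(1)^{b}\to0. \tag{10}$$

The vanishing at $\ell=s-D-1$ gives $a\binom{s-1}D=b\binom sD$, so $b/a=(s-D)/s$. Since $a-b=\deg\pi_Q$, we have $a=s\deg\pi_Q/D$. The last map in (10) is a pencil. It is onto in degrees $\ell\ge s$ because $H^1(\mathcal G(\ell))=0$.

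Now fix $Q$ with first column $(1,\dots,1)^\top$. For its other columns take $(1,\dots,1,-i,0,\dots,0)^\top$ with $i$ leading ones, for $1\le i<D$. Put $\kappa=\deg\pi_Q/D=(\det Q)^2\,2^D(D-1)!$.

Let $F_s$ be the direct sum of $(\det Q)^2$ copies of the pencil of $\mathcal G_{I,s}$. Let $E_s$ be the transpose of the pencil of $\mathcal G_{Q,s}$. These have the stated sizes and satisfy (a).

*Step 3: the pair.* The tensor product of the two resolutions (10) resolves $\mathcal T=\mathcal G_{I,s}\otimes\mathcal G_{Q,s'}$. After twisting by $\ell\ge0$, its terms have no higher cohomology, and (7) is a direct sum of copies of its complex of global sections. So (7) is injective if $H^0(\mathcal T(\ell))=0$, and exact if $H^1(\mathcal T(\ell))=H^2(\mathcal T(\ell))=0$. For $\ell<0$, injectivity is trivial.

Let $Z$ be the fibre product of $\pi$ and $\pi_Q$. It depends only on $D$. It is finite over $\mathbb P^D$, so $\mathcal O(1)$ is ample on it. It is finite, flat and generically étale over $X^D$, so it is reduced. Its components are the graphs
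$$Z_g=\{(gQy,\,y):y\in X^D\},$$
where $g$ runs over the signed permutation matrices. Since the maps are finite,
$$H^i(\mathbb P^D,\mathcal T(\ell))=H^i(Z,\mathcal L(\ell)),\qquad \mathcal L=(\mathcal L_{I,s}\boxtimes\mathcal L_{Q,s'})|_Z .$$

By (9), the class of $\mathcal L(\ell)$ on $Z_g\cong X^D$ is
$$Q^\top\big(\ell I-s\Pi-s'\Pi'+g^\top\Delta_Ig+\Delta_Q\big)Q, \tag{11}$$
where $\Pi$ projects onto a coordinate axis that depends on $g$, and $\Pi'$ projects onto $(1,\dots,1)^\top$. Every coordinate axis makes the same angle with this vector, so $\operatorname{tr}\Pi\Pi'=1/D$. The largest eigenvalue of $s\Pi+s'\Pi'$ is therefore $f_D(s,s')$ on every component.

At $\ell=\lceil f_D(s,s')\rceil$, the matrix (11) is positive semidefinite for every $g$, so $\mathcal L(\ell)$ is nef on $Z$. Fujita vanishing gives (b), with a constant that depends only on $D$.

If $\ell<f_D(s,s')-2D-2$, the matrix (11) has a negative direction for every $g$. By Step 1, every section of $\mathcal L(\ell)$ vanishes on every component. Since $Z$ is reduced, this gives (c). ∎
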